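# Constant Work per Sample in Stochastic Decomposition with Exact Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SD-MM algorithm of Diao and Sen solves nonconvex two-stage stochastic programs by drawing one scenario per iteration and running a cutting-plane loop in which every cut uses every scenario drawn so far. As stated, $L$ iterations require at least of order $L^2$ second-stage solves, and the loop is only known to be finite. We ask how much of this work is needed. We consider fixed recourse and technology matrices, a continuously distributed right-hand side, and almost every first-stage linear cost. We prove that the number of cuts per iteration is eventually dominated by random variables with uniformly bounded moments, and that these exact cuts can be computed by revisiting a bounded number of scenarios per iteration on average. The limit point may be a kink of the expected cost. For two-stage linear programs, it follows that all of the first $L$ sample average problems can be solved exactly in $O_P(L)$ operations in total. An example shows that both bounds on SD-MM fail if the cuts inherited from the previous iteration are discarded.

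## 1 Introduction

This paper concerns the work needed to solve the two-stage stochastic program

$$\min_{x\in X}\ \zeta(x)\triangleq \mathbb E\big[F(x,\tilde\xi)+H(x,\tilde\xi)\big],\tag{1}$$

where $X\subset\mathbb R^n$, the first-stage cost $F$ is smooth and possibly nonconvex, and

$$H(x,\xi)=\min\{d^\top y:\ Dy=e+\Gamma w(\xi)-Cx,\ y\ge0\}.\tag{2}$$

A typical instance is shipment planning with concave production costs and random demands $w$.

Stochastic Decomposition (SD, Higle and Sen [9, 10]) draws one scenario per iteration and keeps its cuts cheap by treating the old scenarios approximately. Diao and Sen [6] combine SD with majorization-minimization to handle nonconvex $F$. Their algorithm, SD-MM, uses exact cuts of the sample average and adds them until the model error is at most a multiple of the squared step length. This appears expensive for two reasons. A cut in iteration $\ell$ involves $\ell$ linear programs. Moreover, the tolerance vanishes with the step, and the only bound on the inner loop in [6] is the number of pieces of the sampled recourse function, which can be of order $\ell^n$. Yet Table 2 of [6] reports between 1.3 and 8.8 inner iterations per scenario.

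Existing complexity results do not give a bound of this kind. Díaz and Grimmer [7] bound the number of consecutive null steps of a bundle method by a constant for smooth functions, and by a multiple of the reciprocal proximal gap for Lipschitz functions. Here the sampled recourse is polyhedral and the gap turns out to be of order $\ell^{-2}$ or less. Birge et al. [3] extend that analysis to inexact L-shaped methods, and Liu and Sen [11] give a convergence rate for SD on quadratic programs. Pasupathy and Song [13], Chen et al. [5] and, for smooth losses, Frostig et al. [8] study the work needed to reach statistical accuracy, which is much coarser than the accuracy that SD-MM demands. Zemel [17] minimizes a sum of convex piecewise linear functions exactly in linear time in fixed dimension. Applied to each of $L$ nested samples, that method takes time of order $L^2$.

We address three questions. (i) Does the number of cuts per scenario stay bounded as the sample grows? (ii) How many old scenarios must be examined to compute an exact cut? (iii) What do the inherited cuts contribute?

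The answers are as follows, for almost every linear first-stage cost.

1. The first $L$ iterations of SD-MM generate $O_P(L)$ cuts (Theorem 2).
2. These cuts can be computed with $O_P(L)$ scenario visits (Theorem 3). For linear programs, the same order of work solves every one of the first $L$ sample average problems exactly (Theorem 4). The order is optimal, since the data must be read.
3. Without inherited cuts, the number of cuts per iteration can tend to infinity and the number of visits can be quadratic (Proposition 6).

The bounds are asymptotic in $L$ for a fixed instance, and their constants may be exponential in its dimensions.

Several ingredients have precedents. Reuse of optimal bases underlies bunching (Birge and Louveaux [4]). Aggregation of observations that act linearly near the solution appears in Portnoy and Koenker [14] and in Song and Luedtke [15]. Rechecking a certificate only after sufficient motion is the idea of kinetic data structures (Basch et al. [1]); general range searching (Bentley [2]) would instead incur powers of $\log\ell$ per cut. Our genericity argument follows Spingarn and Rockafellar [16]. The use of two cuts from one smooth piece is akin to an argument of Zhang and Sra [18]. In one dimension, the role of the scale $1/\ell$ is visible in the crossing results of Nair et al. [12]. The main new step is Proposition 2, which controls the sample at this scale around a point that depends on the same sample.

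Section 2 counts cuts, Section 3 counts scenario visits, and Section 4 examines the inherited cuts.

### 1.1 Technical Preliminaries and Notations

We write $B(x,r)$ for the open Euclidean ball, $\mathcal N(x)$ for the normal cone of $X$, and $P_T$ for orthogonal projection onto a subspace $T$. The letters $K$ and $\theta$ denote positive deterministic constants that may change from line to line. They do not depend on the iteration, and $a\lesssim b$ means $a\le Kb$.

**Definition 1.** A point $x^*\in X$ is *d-stationary* if $\zeta'(x^*;x-x^*)\ge0$ for all $x\in X$.

**Definition 2.** Random variables $Z_\ell\ge1$ form a *tame* sequence if $\sup_\ell\mathbb E Z_\ell^a<\infty$ for every $a>0$. Nonnegative random variables $A_L$ *grow linearly* if $A_L\le A+A'_L$ for all $L$, where $A<\infty$ w.p.1 and $A_L'\ge0$ satisfies $\mathbb EA'_L\lesssim L$.

Linear growth implies $A_L=O_P(L)$. Sums and products of tame sequences are tame. By the Borel–Cantelli lemma, a tame sequence is $o(\ell^\varepsilon)$ w.p.1 for every $\varepsilon>0$.

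By a *basis* we mean a dual feasible basis of (2). Each of its basic variables is an affine function of $(x,w)$, and the basis is optimal when all of them are nonnegative.

**Definition 3.** A basic variable is *fixed* if it does not depend on $w$. The zero sets of the nonconstant fixed variables of all bases divide $X$ into closed full-dimensional *cells* $X_1,\dots,X_S$. A basis is *admissible* for a cell if its fixed variables are nonnegative on that cell. For a given $\xi$, a basic variable that depends on both $x$ and $w$ vanishes on a hyperplane of $\mathbb R^n$, which we call a *wall* of $\xi$.

## 2 The Number of Cuts in SD-MM

Let $\xi_1,\xi_2,\dots$ be i.i.d. copies of $\tilde\xi$. Let $f,h$ be the expectations of $F,H$, let $f_\ell,h_\ell$ be their averages over the first $\ell$ scenarios, and put $\zeta_\ell=f_\ell+h_\ell$. We assume the following throughout.

**A1** $X$ is a polytope with nonempty interior.

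**A2** $F(x,\xi)=q^\top x+F_0(x,\xi)$. The functions $F_0(\cdot,\xi)$ are $C^2$ near $X$, with uniformly bounded values, gradients and Hessians, and with equicontinuous Hessians.

**A3** The set $\{\pi:D^\top\pi\le d\}$ is nonempty and bounded. On $X$ we have $H\ge0$ w.p.1 and $h>0$.

**A4** The vector $w(\tilde\xi)$ has a density that is continuous on a polytope and zero outside it.

Assumption A4 covers uniform and truncated normal demands. The matrix $\Gamma$ is arbitrary, and $F_0$ may be correlated with $w$.

Choose $\kappa$ to bound $|F|$, $H$, $\|\nabla F\|$, $\|\nabla^2F\|$ and all slopes $\|C^\top\pi\|$. After enlarging $\kappa$, we have two elementary facts.

**W1** The probability that a wall of $\tilde\xi$ meets a given ball $B(x,r)$ is at most $\kappa r$. Indeed, this event confines $w$ to finitely many slabs of width $O(r)$.

**W2** Suppose that no wall of $\xi$ meets an open ball $B$. A basis that is admissible for $X_\sigma$ and optimal at one point of $X_\sigma\cap B$ is then optimal on all of $X_\sigma\cap B$. In particular, all such bases give the same slope $-C^\top\pi$.

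Let $N_\ell(x,r)$ be the number of $i\le\ell$ for which a wall of $\xi_i$ meets $B(x,r)$.

### 2.1 Algorithm Design

A *query* at $z$ in iteration $\ell$ selects a cell containing $z$. For each $i\le\ell$ it selects a basis that is admissible for this cell and optimal at $(z,\xi_i)$, with dual solution $\pi_i$. It returns the *cut*

$$x\mapsto\frac1\ell\sum_{i=1}^\ell\pi_i^\top\big(e+\Gamma w(\xi_i)-Cx\big),$$

which supports $h_\ell$ at $z$. Such bases exist: take one that is optimal along a sequence tending to $z$ from the interior of the cell. Admissibility is thus only a tie-breaking rule. The remaining choices may depend measurably on the past.

**Algorithm 1** SD-MM with Minorant Pruning II [6]

> Choose $x^1\in X$ and $c>0$. Put $\lambda=c$ if $F$ is concave in $x$. Otherwise put $\lambda=c+L_F$, where $L_F$ is a Lipschitz constant of $\nabla F$. For $\ell=1,2,\dots$:
>
> 1. Draw $\xi_\ell$ and multiply the inherited cuts by $(\ell-1)/\ell$. Query $x^\ell$, and let $\hat h_1$ be the maximum of the new cut and the inherited cuts.
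> 2. For $\nu=1,2,\dots$, let the candidate $z_\nu$ minimize over $X$ the master objective
> $$Q_\nu(x)=\nabla f_\ell(x^\ell)^\top(x-x^\ell)+\hat h_\nu(x)+\tfrac\lambda2\|x-x^\ell\|^2.$$
> Query $z_\nu$ and add the cut to obtain $\hat h_{\nu+1}$. Stop when $h_\ell(z_\nu)-\hat h_\nu(z_\nu)\le\frac c4\|z_\nu-x^\ell\|^2$.
> 3. Set $\nu_\ell=\nu$ and $x^{\ell+1}=z_\nu$. Pass on the cuts at $x^\ell$ and $x^{\ell+1}$, together with the *binding* cuts, namely those with a positive multiplier in the last master problem.

**Remark 1.** By Carathéodory's theorem, we may and do choose multipliers with at most $n+1$ binding cuts.

Write $\Delta_\ell=\|x^{\ell+1}-x^\ell\|$. We use the following result, which holds whichever inherited cuts are discarded.

**Theorem 1** (Diao and Sen [6, Propositions 1–3 and Theorem 2]). *Every inner loop is finite, $\hat h_\nu\le h_\ell$ on $X$, and*

$$\zeta_\ell(x^{\ell+1})\le\zeta_\ell(x^\ell)-\tfrac c4\Delta_\ell^2.\tag{3}$$

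*With probability one, $\Delta_\ell\to0$ and every accumulation point of $\{x^\ell\}$ is d-stationary.*

The optimality condition of the last master problem and the stopping rule give, for all $x\in X$,

$$h_\ell(x)\ge h_\ell(x^{\ell+1})-\tfrac c4\Delta_\ell^2-\big(\nabla f_\ell(x^\ell)+\lambda(x^{\ell+1}-x^\ell)\big)^\top(x-x^{\ell+1}).$$

Since $\nabla f_\ell$ is Lipschitz, it follows that

$$\zeta_\ell(x)\ge\zeta_\ell(x^{\ell+1})-K\Delta_\ell^2-K\|x-x^{\ell+1}\|^2\qquad\forall x\in X.\tag{4}$$

### 2.2 Complexity Analysis

We first describe $\zeta$ near a generic stationary point. Next we construct reference points, which do not depend on the algorithm, around which the sample is regular. We then show that the incumbents, and finally all candidates, stay within order $1/\ell$ of these points.

For $x\in X_\sigma$, let $g_\sigma(x)$ be $\nabla f(x)$ plus the expected slope of an admissible optimal basis at $x$. By W1 and W2, $g_\sigma$ is Lipschitz and is the gradient of $\zeta$ on $X_\sigma$. Moreover, $g_\sigma(x)-\nabla f(x)\in\partial h(x)$. Hence, for a feasible direction $v$,

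$$\zeta'(x;v)=\max_{\sigma:\,x\in X_\sigma}g_\sigma(x)^\top v,\tag{5}$$

and any cell into which $v$ points attains the maximum.

**Proposition 1.** *For Lebesgue almost every $q$, there are finitely many d-stationary points. Each such point $x^*$ has a subspace $T$, with $V=T^\perp$, and a constant $\gamma>0$ with the following properties.*

*(a) Near $x^*$, the set $X$ and the cells containing $x^*$ coincide with cones that have apex $x^*$ and are invariant under translations in $T$. The restriction of $\zeta$ to $x^*+T$ is $C^2$ near $x^*$, with zero gradient and nonsingular Hessian $M$ at $x^*$.*

*(b) We have $g_\sigma(x^*)\in V$ for these cells. If a set $\mathcal S$ of them satisfies $0\in\operatorname{conv}\{g_\sigma(x^*):\sigma\in\mathcal S\}+\mathcal N(x^*)$, then*

$$\max_{\sigma\in\mathcal S}g_\sigma(x^*)^\top(x-x^*)\ge2\gamma\|P_V(x-x^*)\|\qquad\forall x\in X.$$

*Proof.* Write $H$ as a maximum of finitely many affine functions of $(x,w)$. Consider the set of $w$ in the polytope of A4 at which a given function is maximal. It is described by inequalities $\beta_i^\top w\le\alpha_i(x)$ with $\alpha_i$ affine. Form a hyperplane arrangement from the facets of the cells and the zero sets of the nonconstant functions among

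$$\alpha_i\quad(\text{when }\beta_i=0),\qquad\qquad\alpha_i-t\alpha_j\quad(\text{when }\beta_i=t\beta_j\ne0).$$

Let $\Phi\subset X$ be a relatively open face of this arrangement, with direction space $T$.

We claim that $h$ is $C^2$ on $\Phi$. Merge the affine functions that agree for all $x\in\Phi$ and all $w$. Ties then have probability zero, so the gradient of $h|_\Phi$ is a fixed linear combination of probabilities of the sets above. Two bounding hyperplanes of such a set coincide either for all $x\in\Phi$ or for none. In the first case, one inequality can be dropped or the probability is identically zero. For distinct bounding hyperplanes, the derivative of the probability with respect to $\alpha_i$ is $\|\beta_i\|^{-1}$ times the integral of the density over the corresponding facet. This is continuous by dominated convergence, which proves the claim.

Apply Sard's theorem to the $C^1$ gradient map of $\zeta|_\Phi$. For almost every $P_Tq$, all critical points of $\zeta|_\Phi$ are nondegenerate, so there are countably many. At each of them the vectors $g_\sigma$ and the normal cone lie in $V$. Changing $P_Vq$ translates the finitely many polyhedra in (b). For almost every $P_Vq$, therefore, the origin lies on none of their boundaries relative to $V$. The exceptional set of $q$ is $\sigma$-compact, so it is null by Fubini's theorem. Taking the union over faces gives (a). It also gives (b), since each polyhedron that contains $0$ contains a ball of $V$ about $0$, whose radius we may take to be $2\gamma$.

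By (5) and separation, the set of all cells containing a d-stationary point $x^*$ satisfies the hypothesis of (b). Let $x=x^*+u+v\in X_\sigma$ be close to $x^*$, with $u\in T$ and $v\in V$. Then

$$g_\sigma(x^*)^\top v\ge2\gamma\|v\|,\tag{6}$$

so $-v$ is a feasible descent direction at $x$ unless $v=0$. Together with (a), this isolates $x^*$. The d-stationary set is closed, being defined by $h(x')\ge h(x)-\nabla f(x)^\top(x'-x)$ for all $x'\in X$. Hence it is finite. ■

Fix such a $q$. By Theorem 1, the sequence $\{x^\ell\}$ converges w.p.1. We analyze one possible limit and translate it to $x^*=0$. We write $g_\sigma=g_\sigma(0)$, and $\nabla_T,\partial_T$ for gradients and subdifferentials of restrictions to $T$.

Let $s$ be the slope of a cut of $h_\ell$ at $z$ for the cell $X_\sigma$. By W1, W2 and the strong law of large numbers, w.p.1,

$$\nabla f_\ell(z)+s\to g_\sigma\qquad\text{as }\ell\to\infty\text{ and }z\to0,\tag{7}$$

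uniformly over the choice of bases. Integrating along a segment and using (6), we obtain, for large $\ell$ and for $u+v\in X$ near $0$,

$$\zeta_\ell(u+v)\ge\zeta_\ell(u)+\gamma\|v\|\qquad(u\in T,\ v\in V).\tag{8}$$

A union bound over all locations would give the next proposition only with $R_\ell$ of order $\log\ell$. We remove the logarithm by bounding the number of nearly stationary locations in terms of the quantity being estimated.

**Proposition 2.** *There are an open ball $U\subset T$ about $0$, points $p_\ell\in U$ determined by $\xi_1,\dots,\xi_\ell$, and a tame sequence $R_\ell$ such that:*

*(a) for all $u\in U$ and $s\in\partial_T\zeta_\ell(u)$,*
$$\|s-M(u-p_\ell)\|\le\tfrac14\|M(u-p_\ell)\|+R_\ell/\ell;$$

*(b) $N_\ell(p_\ell,r)\lesssim\ell r+R_\ell$ for all $r>0$;*

*(c) $\ell\|p_{\ell+1}-p_\ell\|\lesssim R_\ell+R_{\ell+1}$, and every moment of $\sqrt\ell\,\|p_\ell\|$ and of $\ell\|p_{\ell+k}-p_\ell\|/\sqrt k$ is bounded uniformly over $1\le k\le\ell$.*

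*Proof.* Let $m=\dim T$. Choose $\mu\in(0,1]$ with $\|Mu\|\ge\mu\|u\|$, and put $\varepsilon=\mu/100$. Take $U$ so small that it lies in every cell containing $0$ and that $\|\nabla_T^2\zeta-M\|\le\varepsilon$ on $U$. Let $\Omega_\ell$ be the event that $\|\nabla^2f_\ell-\nabla^2f\|\le\varepsilon$ on $X$. Hoeffding's inequality on a finite net gives $\mathbb P(\Omega_\ell^c)\lesssim e^{-\theta\ell}$.

Identify $T$ with $\mathbb R^m$ and let $\mathcal G=U\cap\ell^{-1}\mathbb Z^m$. For $p\in\mathcal G$, the vector $G(p)=\ell\nabla_T\zeta_\ell(p)$ exists w.p.1. It is a sum of $\ell$ i.i.d. vectors of norm at most $2\kappa$.

**Step 1: a fixed location.** For $p\in\mathcal G$ and $r\in\{1,2,4,\dots\}$, let $I$ be the set of $i\le\ell$ with a wall meeting $B(p,r/\ell)$. Call $(p,r)$ *good* if $|I|\le2\kappa r$ and

$$\|s-\nabla_Th_\ell(p)-\nabla_Th(u)+\nabla_Th(p)\|\le\varepsilon r/\ell\tag{9}$$

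for all $u\in U\cap B(p,r/\ell)$ and $s\in\partial_Th_\ell(u)$. Otherwise call it *bad*. By W2, scenarios outside $I$ cancel in (9). Goodness is therefore determined by $I$ and $(\xi_i)_{i\in I}$. Every pair with $r\ge K\ell$ is good.

For a small constant $\eta$, cover $U\cap B(p,r/\ell)$ by $O(\eta^{-m})$ balls of radius $\eta r/\ell$ with centers $u_k$ in that set. The vector $\ell(\nabla_Th_\ell(u_k)-\nabla_Th_\ell(p))$ is a sum of bounded independent terms, each nonzero with probability at most $\kappa r/\ell$. By Bernstein's inequality, outside an event of probability $Ke^{-\theta r}$, all these sums are within $\varepsilon r/2$ of their means and $N_\ell(u_k,\eta r/\ell)\le2\kappa\eta r$ for all $k$. For small $\eta$, these bounds imply (9). Combining this with the Chernoff bound for $|I|$ gives, uniformly in $p$ and $\ell$,

$$\mathbb P\big((p,r)\text{ is bad},\ |I|=j\big)\lesssim e^{-\theta(r+j)}.\tag{10}$$

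**Step 2: counting nearly stationary locations.** Let $R$ be the largest $r$ for which some bad pair $(p,r)$ has $\|G(p)\|\le r$. Put $R=1$ if there is none. Then $R\lesssim\ell$.

Given $p\in\mathcal G$ and $u\in U$, let $r$ be the least power of two exceeding $\max\{\|G(p)\|,R,\ell\|u-p\|\}$. The pair $(p,r)$ is good. On $\Omega_\ell$, every $s\in\partial_T\zeta_\ell(u)$ thus satisfies

$$\|\ell s-G(p)-\ell M(u-p)\|\le6\varepsilon\big(\|G(p)\|+R+\ell\|u-p\|\big).\tag{11}$$

It follows that, on $\Omega_\ell$, the set $\{p\in\mathcal G:\|G(p)\|\le t\}$ has diameter at most $K(t+R)/\ell$. Counting its points, and using $|\mathcal G|\lesssim\ell^m$ off $\Omega_\ell$, we get

$$\sum_{p\in\mathcal G}\mathbb P(\|G(p)\|\le t)\lesssim t^m+\mathbb ER^m\qquad(t\ge1).\tag{12}$$

**Step 3: decoupling.** Fix $(p,r)$. We claim that, on $\{|I|=j\}$,

$$\mathbb P\big(\|G(p)\|\le r\mid I,(\xi_i)_{i\in I}\big)\le2\,\mathbb P\big(\|G(p)\|\le K(r+j)\big).\tag{13}$$

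This is trivial for $j=\ell$. Otherwise, let $Y_k$ be the partial sums of i.i.d. scenario gradients at $p$, conditioned on having no wall in the ball. The left side is at most $\mathbb P(\|Y_{\ell-j}\|\le r+2\kappa j)$. An unconditional copy of $G(p)$ is obtained by adding $j'$ vectors of norm at most $2\kappa$ to $Y_{\ell-j'}$, where $j'$ is an independent copy of $|I|$. By Markov's inequality, $j'\le2\kappa r$ with probability at least $1/2$. Since $\|Y_{\ell-j'}-Y_{\ell-j}\|\le2\kappa|j-j'|$, the claim follows.

Multiply (10) by (13), sum over $p$ using (12), and then sum over $j$. This gives

$$\mathbb P(R=r)\lesssim e^{-\theta r}\,\mathbb ER^m\qquad(r\ge2).$$

For a sufficiently large constant $r_0$, therefore, $\mathbb ER^m\le r_0^m+\frac12\mathbb ER^m$. As $\mathbb ER^m$ is finite, it is at most $2r_0^m$. Hence $\mathbb P(R\ge r)\lesssim e^{-\theta r}$ uniformly in $\ell$.

**Step 4: the reference point.** Let $p_\ell$ minimize $\|G\|$ over $\mathcal G$, with ties broken lexicographically, and put $t=\|G(p_\ell)\|$. For a small constant $\eta'$, consider the event $\Omega_\ell\cap\{\|G(0)\|+R\le\eta'\ell\}$. Since $\mathbb EG(0)=0$, it fails with probability at most $Ke^{-\theta\ell}$.

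On this event, the diameter bound of Step 2 gives $\|p_\ell\|\lesssim\eta'$. A lattice point $u$ nearest to $p_\ell-M^{-1}G(p_\ell)/\ell$ thus lies in $\mathcal G$. By (11),

$$t\le\|G(u)\|\le K+6\varepsilon(t+R+t/\mu),$$

so $t\lesssim R$. Now (11) gives (a) with $R_\ell=KR$. The bound on $|I|$ at the least power of two exceeding $\max\{t,R,\ell r\}$ gives (b). Off the event, put $R_\ell=K\ell$, for which (a) and (b) are trivial. The sequence $R_\ell$ is tame.

**Step 5: its motion.** Taking $u=0$ in (a) gives $\ell\|p_\ell\|\lesssim\|G(0)\|+R_\ell$, whose $L^a$ norm is $O(\sqrt\ell)$ for every $a$. Taking $u=p_\ell$ in (a), at times $\ell$ and $\ell+k$, gives

$$\ell\|p_{\ell+k}-p_\ell\|\lesssim R_\ell+R_{\ell+k}+\Big\|\sum_{i=\ell+1}^{\ell+k}\nabla_T(F+H)(p_\ell,\xi_i)\Big\|.$$

Given the first $\ell$ scenarios, the summands are i.i.d. and bounded, with mean $O(\|p_\ell\|)$. The $L^a$ norm of the sum is therefore $O(\sqrt k+k/\sqrt\ell)=O(\sqrt k)$. This proves (c). ■

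**Proposition 3.** *There is a tame sequence $Z_\ell\ge R_\ell$ such that, w.p.1 on $\{x^\ell\to0\}$, for all large $\ell$,*

$$\|x^\ell-p_\ell\|+\|x^{\ell+1}-p_\ell\|\le Z_\ell/\ell.$$

*Proof.* By Proposition 2(c), $p_\ell\to0$ w.p.1. Put $b_\ell=(R_\ell+R_{\ell+1})^2/\ell^2$. Write $x^{\ell+1}=u+v$ with $u\in T$ and $v\in V$, and let $\delta=M(u-p_\ell)$. For $0<t\le1$, integrating Proposition 2(a) along a segment gives

$$\zeta_\ell(u-t\delta)\le\zeta_\ell(u)-\tfrac34t\|\delta\|^2+Kt^2\|\delta\|^2+t\|\delta\|R_\ell/\ell.$$

Combine this with (8) and with (4) at $x=u-t\delta$. For a small fixed $t$, and since $v\to0$, we obtain

$$\|v\|+\|u-p_\ell\|^2\lesssim\Delta_\ell^2+b_\ell.\tag{14}$$

Proposition 2(a) also gives

$$|\zeta_\ell(u')-\zeta_\ell(p_\ell)|\lesssim\|u'-p_\ell\|^2+R_\ell^2/\ell^2\qquad(u'\in U).\tag{15}$$

Define $E_\ell=\zeta_\ell(x^\ell)-\zeta_\ell(p_\ell)$ and $E_\ell^+=\zeta_\ell(x^{\ell+1})-\zeta_\ell(p_\ell)$. By (14), (15) and the Lipschitz continuity of $\zeta_\ell$, we have $|E_\ell^+|\lesssim\Delta_\ell^2+b_\ell$. The function $\zeta_{\ell+1}-\zeta_\ell$ is $K/\ell$-Lipschitz. Using (14), (15) and Proposition 2(c),

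$$|E_{\ell+1}-E_\ell^+|\le\frac K\ell\|x^{\ell+1}-p_\ell\|+|\zeta_{\ell+1}(p_\ell)-\zeta_{\ell+1}(p_{\ell+1})|\le\tfrac c8\Delta_\ell^2+Kb_\ell.$$

Together with (3), this yields

$$E_{\ell+1}\le E_\ell-\tfrac c8\Delta_\ell^2+Kb_\ell,\qquad|E_{\ell+1}|\lesssim\Delta_\ell^2+b_\ell.\tag{16}$$

Hence $E_{\ell+1}+\theta|E_{\ell+1}|\le E_\ell+Kb_\ell$ for some $\theta\in(0,1)$. In particular,

$$E_{\ell+1}\le(1+\theta)^{-1}E_\ell+Kb_\ell,\qquad E_\ell\ge(1-\theta)E_{\ell+1}-Kb_\ell.$$

Iterate the first inequality back to the time from which these estimates hold. Iterate the second forward to infinity, using that $E_\ell$ is bounded. For all large $\ell$ we get

$$\ell^2|E_\ell|\lesssim W_\ell\triangleq1+\ell^2\sum_{k\ge1}(1+\theta)^{-|k-\ell|}b_k.$$

The sequence $W_\ell$ is tame by Minkowski's inequality and the bound $\ell/k\le1+|k-\ell|$. Now (16) gives $\ell^2\Delta_\ell^2\lesssim W_\ell+W_{\ell+1}$, and (14) completes the proof. ■

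**Remark 2.** The two-sided estimate makes it unnecessary to know whether the limit is a local minimizer.

Short accepted steps do not by themselves imply short trial steps. At a kink, the cut at $x^\ell$ alone can send the first candidate a constant distance away. The next proposition shows that the inherited cuts prevent this.

**Proposition 4.** *There is a tame sequence $Z'_\ell$ such that, w.p.1 on $\{x^\ell\to0\}$, every sufficiently late iteration $\ell$ makes at most $Z'_\ell$ queries, all within $Z'_\ell/\ell$ of $p_\ell$.*

*Proof.* Put $\rho=(Z_{\ell-1}+Z_\ell)/\ell$, which tends to zero. We call $\nabla f_\ell(x^\ell)+s$ the *total slope* of a cut with slope $s$. Let $a_j$ be the rescaled binding cuts of iteration $\ell-1$, with total slopes $\tilde g_j$. The stopping rule and the optimality condition of that iteration give

$$a_j(x^\ell)\ge h_\ell(x^\ell)-K\rho,\qquad\operatorname{dist}\big(0,\operatorname{conv}\{\tilde g_j\}+\mathcal N(x^\ell)\big)\lesssim\rho.\tag{17}$$

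Every candidate satisfies $Q_\nu(z_\nu)\le Q_\nu(x^\ell)=h_\ell(x^\ell)$. Therefore

$$\max_j\tilde g_j^\top(z_\nu-x^\ell)+\tfrac\lambda2\|z_\nu-x^\ell\|^2\le K\rho.\tag{18}$$

By (17) the maximum is at least $-K\rho$. Thus all query points tend to $0$ as $\ell\to\infty$.

**Step 1: slopes along $T$.** Consider a cut of $h_\ell$ at a point $z$ near $0$. Apply W2 and Proposition 2(b) to a ball about $p_\ell$ of radius $K(\rho+\|z-x^\ell\|)$ that contains $z$. A scenario with no wall in this ball has the same slope along $T$ at $z$ as at $p_\ell$. Since $\|\nabla_T\zeta_\ell(p_\ell)\|\le R_\ell/\ell$, the total slope $\tilde g$ of the cut satisfies

$$\|P_T\tilde g\|\lesssim\rho+\|z-x^\ell\|.\tag{19}$$

The same argument at $p_{\ell-1}$ proves (19) for cuts of $h_{\ell-1}$. Rescaling changes a slope by $O(1/\ell)$.

Before rescaling, a binding cut with slope $s$ is a minorant of $h_{\ell-1}$ with error at most $K\rho^2$ at $x^\ell$. For a unit vector $u\in T$, the point $x^\ell+\rho u$ is feasible. If $s'$ is the slope of a cut of $h_{\ell-1}$ there, then

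$$\rho s^\top u\le h_{\ell-1}(x^\ell+\rho u)-h_{\ell-1}(x^\ell)+K\rho^2\le\rho s'^\top u+K\rho^2.$$

By (19), $\|P_T\tilde g_j\|\lesssim\rho$. Thus every cut in $\hat h_1$ has total slope $O(\rho)$ along $T$.

**Step 2: displacement along $V$.** If $a_j$ was generated in iteration $\ell'$, then $a_j\le(\ell'/\ell)h_{\ell'}$. On the other hand, $a_j(x^\ell)\to h(0)>0$. Since the functions $h_{\ell'}$ are bounded and converge uniformly, this forces $\ell'/\ell\to1$. By (7), $\tilde g_j=g_{\sigma(j)}+o(1)$, where $\sigma(j)$ is the cell used to generate the cut.

There are finitely many polyhedra in Proposition 1(b), and $\mathcal N(x^\ell)\subset\mathcal N(0)$. Hence (17) implies, for large $\ell$, that the cells $\sigma(j)$ satisfy the hypothesis of Proposition 1(b). Consequently

$$\max_j\tilde g_j^\top P_Vz\ge\gamma\|P_Vz\|\qquad\forall z\in X.$$

Insert this in (18), and use Step 1 and $\|P_Vx^\ell\|\le\rho$. We obtain $\|P_Vz_\nu\|\lesssim\rho$ for every $\nu$.

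**Step 3: displacement along $T$.** The cone $\mathcal N(z_\nu)$ lies in $V$. By the optimality condition, $-\lambda P_T(z_\nu-x^\ell)$ is a convex combination of the projected total slopes of the cuts in $\hat h_\nu$. Steps 1 and 2 give

$$\|z_\nu-x^\ell\|\le K\big(\rho+\max_{i<\nu}\|z_i-x^\ell\|\big).$$

The first $S+1$ candidates are therefore within $O(\rho)$ of $x^\ell$.

If the loop continues, two of them, $z_i$ and $z_k$ with $i<k\le S+1$, were queried in the same cell. By W2 and Proposition 2(b), their cut slopes satisfy $\|s_k-s_i\|\lesssim\rho$. Convexity gives

$$h_\ell(z_k)-\hat h_k(z_k)\le(s_k-s_i)^\top(z_k-z_i)\lesssim\rho^2.$$

For every $\nu>k$, strong convexity of $Q_k$ now yields

$$Q_k(z_k)+\tfrac\lambda2\|z_\nu-z_k\|^2\le Q_k(z_\nu)\le Q_\nu(z_\nu)\le Q_\nu(z_k)\le Q_k(z_k)+K\rho^2.$$

Thus all candidates lie in $B(p_\ell,K\rho)$.

**Step 4: counting.** By Proposition 2(b), $O(\ell\rho)$ walls meet this ball. Together with the zero sets of the fixed variables, they divide it into $O((\ell\rho)^n)$ relatively open convex pieces. On each piece $h_\ell$ is affine, so a cut taken at a point of the piece is exact on the whole piece. A second candidate in the same piece has zero model error and stops the loop. Hence $\nu_\ell\lesssim(\ell\rho)^n$, and $Z'_\ell=K(Z_{\ell-1}+Z_\ell)^n$ has the required properties. ■

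**Theorem 2.** *Under A1–A4, for almost every $q$ there is a tame sequence $Z_\ell$ with the following property. With probability one, Algorithm 1 converges to a d-stationary point $x^\infty$, and for all large $\ell$,*

$$\nu_\ell\le Z_\ell,\qquad\max_{\nu\le\nu_\ell}\|z_\nu-x^\ell\|\le\frac{Z_\ell}{\ell},\qquad\|x^\ell-x^\infty\|\le\frac{Z_\ell}{\sqrt\ell}.$$

*In particular, the total number of cuts in the first $L$ iterations grows linearly.*

*Proof.* Apply Propositions 2–4 at each of the finitely many d-stationary points, and add the resulting tame sequences. The iterations that precede the bounds generate finitely many cuts. ■

## 3 Exact Cuts without a Pass over the Sample

By Propositions 2(b) and 4, few scenarios change basis between nearby queries in one cell. It remains to find these scenarios without examining the others.

### 3.1 Algorithm Design

Each cell has its own copy of the following structure. It stores one admissible basis per scenario, together with the sum of the corresponding affine functions.

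A *visit* to a scenario at $z$ tests its stored basis, replaces it if it is missing or not optimal, and updates the sum. It also computes the *margin*, which is the distance from $z$ to the nearest wall of that basis. A visit costs a ratio test and at most one second-stage solve. Within the cell, the basis stays optimal at all points whose distance from $z$ is at most the margin.

Divide the iterations into epochs $2^J\le\ell<2^{J+1}$. In epoch $J$, use the radii $r_j=2^{j-J}$ for $0\le j\le\bar J$, where $\bar J$ is the first index with $r_{\bar J}\ge2\operatorname{diam}X$. Level $j$ has an anchor $o_j$ and a bucket of scenarios. There is one more bucket, numbered $-1$. A scenario is *new* until its first visit in the epoch. At the first query of the epoch, all buckets are emptied and all anchors are placed at the query point.

**Algorithm 2** Lazy query at $z$

> 1. Scan upward to find the least $j\ge0$ with $\|z-o_j\|\le r_j/2$.
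> 2. Set $o_i\leftarrow z$ for $0\le i<j$.
> 3. Visit every new scenario and every scenario in a bucket numbered below $j$. Move each to the highest bucket $i\ge0$ for which $2r_i$ is at most its margin, or to bucket $-1$ if there is none.
> 4. Return the stored sum divided by $\ell$.

We count arithmetic operations, comparisons and $\lfloor\log_2(\cdot)\rfloor$ at unit cost.

### 3.2 Complexity Analysis

Near the solution, an anchor move at level $j$ costs about $2^j$ visits. Because $p_\ell$ moves like a random walk, such moves are much rarer than once in $2^j$ iterations. This is why no logarithm appears when the levels are summed.

**Proposition 5.** *Algorithm 2 returns a cut in the sense of Section 2.1. Suppose that $Z_\ell\ge R_\ell$ is tame and that, on some event, every sufficiently late iteration $\ell$ makes at most $Z_\ell$ queries, all within $Z_\ell/\ell$ of $p_\ell$. Then the number of visits and operations of Algorithm 2 on that event grows linearly.*

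*Proof.* Let $B_i$ be the closed ball of radius $r_i$ about $o_i$. After a query at $z$, we have

$$z\in B_0\subset B_1\subset\dots\subset B_{\bar J}.$$

This follows by induction, since $\|z-o_j\|\le r_j/2$ and $r_{j-1}=r_j/2$. An anchor never moves without its bucket being visited, and bucket $-1$ is visited at every query. Thus a scenario in bucket $i$ was last visited at a point of $B_{\max\{i,0\}}$.

Consider a query that stops at level $j$. A scenario in bucket $i\ge j$ was last visited within $2r_i$ of $z$, so its basis is still optimal. This proves correctness.

A scenario in a bucket below $j$ had margin less than $2r_j$ at a point of $B_j$. It therefore has a wall meeting $B(z,4r_j)$. Apart from new scenarios, Proposition 2(b) bounds the cost of a late query by a constant times

$$1+j+N_\ell(z,4r_j)\lesssim2^j+Z_\ell.$$

If $j\ge1$, this query moves anchor $j-1$. Let $m_j$ be the number of moves of anchor $j$ during a late epoch $J$. The cost of the epoch is at most a constant times

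$$2^J+\sum_{2^J\le\ell<2^{J+1}}Z_\ell^2+\sum_{j\le\bar J}2^jm_j.\tag{20}$$

To bound $m_j$, split the epoch into blocks of length $k_j=\min\{2^J,2^{\lfloor3j/2\rfloor}\}$. Let $t(\ell)$ be the first iteration of the block containing $\ell$. Call a query in iteration $\ell$ *stray* if it is farther than $r_j/4$ from $p_{t(\ell)}$. Every move of anchor $j$ is longer than $r_j/2$. Of two consecutive moves in one block, at least one therefore occurs at a stray query. With $Y_\ell=Z_\ell+2^J\|p_\ell-p_{t(\ell)}\|$, we get

$$m_j\le\frac{2^J}{k_j}+2\sum_{2^J\le\ell<2^{J+1}}Z_\ell\,\mathbb I(Y_\ell>2^j/4).$$

By Proposition 2(c) and the Cauchy–Schwarz inequality,

$$\mathbb E\big[Z_\ell\,\mathbb I(Y_\ell>2^j/4)\big]\lesssim2^{-8j}\,\mathbb E[Z_\ell Y_\ell^8]\lesssim2^{-8j}k_j^4\le2^{-2j}.$$

Hence (20) is dominated by a random variable with expectation at most a constant times

$$2^J+\sum_{j\le\bar J}2^j\big(1+2^{J-3j/2}+2^{J-2j}\big)\lesssim2^J,$$

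where we used $2^{\bar J}\lesssim2^J$. Summing over epochs and cells completes the proof. ■

**Theorem 3.** *Under A1–A4 and for almost every $q$, run Algorithm 1 with queries answered by Algorithm 2. The number of scenario visits in the first $L$ iterations grows linearly. So does the total number of operations, provided that $\nabla f_\ell$ can be updated and evaluated in constant time.*

The proviso holds if $F_0$ is deterministic, or is a random linear combination of finitely many fixed functions, with gradients available at unit cost.

*Proof.* Apply Propositions 4 and 5 at each d-stationary point. A master problem has $n+1$ variables and $O(\nu_\ell)$ constraints. Since $n$ is fixed, it can be solved in a number of operations polynomial in $\nu_\ell$. Polynomials in a tame sequence have bounded expectations, so the master problems also contribute linear growth. ■

**Theorem 4.** *Suppose that A1–A4 hold with $F_0=0$. For almost every $q$, one can compute an exact minimizer of $\zeta_\ell$ over $X$ after each new scenario, with a total number of operations over $\ell\le L$ that grows linearly.*

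*Proof.* After iteration $\ell$ of Algorithm 1, minimize $\zeta_\ell$ over the intersection of $X$ with the cube of half-width $2^k/\ell$ about $x^{\ell+1}$. Do this for $k=0,1,\dots$, using the unregularized cutting-plane method with lazy queries until the model error is zero. Stop when the computed minimizer lies in the interior of the cube. By convexity it then minimizes $\zeta_\ell$ over $X$. These extra cuts are not passed to Algorithm 1.

The d-stationary set is finite and convex, so it is a single point, which we translate to $0$. All minimizers of $\zeta_\ell$ tend to $0$ w.p.1. By (8) they eventually lie in $T$, and by Proposition 2(a) they lie within $KR_\ell/\ell$ of $p_\ell$. By Proposition 3, the search therefore stops at a half-width of $O(Z_\ell/\ell)$. Step 4 of Proposition 4 bounds the number of queries for each cube by $O(Z_\ell^n)$. Proposition 5 applies to all queries together, and the master problems are handled as in Theorem 3. ■

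## 4 The Role of Inherited Cuts

An inherited cut lies below $\frac{\ell-1}\ell h_{\ell-1}=h_\ell-H(\cdot,\xi_\ell)/\ell$. By Theorem 2, the model error at the accepted point is $o(1/\ell)$ w.p.1. If $H$ is bounded away from zero, then eventually no inherited cut is active at an accepted point. This might suggest discarding them. The next proposition shows that their effect on the rejected candidates is essential.

**Proposition 6.** *Let $X=[-1,1]$, $F(x,\xi)=qx$ with $|q|<1$, and $H(x,\xi)=|x|+|x-w|$ with $w$ uniform on $[-1,1]$. This instance satisfies A1–A4. If Algorithm 1 discards all inherited cuts, then w.p.1, for all large $\ell$,*

$$\nu_\ell\ge\log_2\log\ell-K,$$

*and Algorithm 2 makes at least $\theta\ell$ visits in iteration $\ell$.*

*Proof.* The cells are $[-1,0]$ and $[0,1]$, and $h(x)=|x|+(1+x^2)/2$. By Theorem 1, $x^\ell\to0$. For large $\ell$ we have $\zeta_\ell(x)\ge\zeta_\ell(0)+\frac12(1-|q|)|x|$. Inequality (4) at $x=0$ then gives $|x^{\ell+1}|\lesssim|x^\ell|^2$. Hence $|x^\ell|<\ell^{-3}$ eventually.

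By the Borel–Cantelli lemma and the Dvoretzky–Kiefer–Wolfowitz inequality, two further properties hold for large $\ell$. No $w_i$ with $i\le\ell$ lies in $[-\ell^{-3},\ell^{-3}]$. For every $a\in[\ell^{-1/4},1]$, at least $a\ell/8$ of these points lie in $(-a,-a/2)$.

By symmetry, suppose that $x^\ell$ is queried in the cell $[0,1]$. The initial cut has slope $1+o(1)$. With this cut alone, the master objective is strictly increasing on $[-a_1,1]$, where $a_1=\min\{1,(1-|q|)/(2c)\}$. Thus $z_1\le-a_1$.

Suppose that all candidates so far are at most $-a$, with $\ell^{-1/4}\le a\le a_1$. The cut at any of them, minus the initial cut, equals

$$-2x+\frac2\ell\sum_{i\in I}(w_i-x),\qquad\text{where }\{i:-a<w_i<0\}\subset I\subset\{i:w_i<0\}.$$

This difference is negative for $x\ge0$ and is at most $4|x|-a^2/8$ for $x<0$. The model therefore equals the initial cut on $[-a^2/32,1]$, and the next candidate is at most $-a^2/32$.

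Put $a_{\nu+1}=a_\nu^2/32$. As long as $a_\nu\ge\ell^{-1/4}$, we have $z_\nu\le-a_\nu$. Such a candidate is not accepted, because $|x^{\ell+1}|<\ell^{-3}$. Since $\log(32/a_\nu)$ doubles at each step, the bound on $\nu_\ell$ follows.

Finally, the first candidate exceeding $-a_1/2$ is still negative by the same argument. It lies in the same cell as $z_1$, and at least $a_1\ell/8$ of the $w_i$ lie strictly between the two points. Each of these scenarios changes basis and must be visited. ■

## 5 Conclusions

For generic two-stage problems with a continuously distributed right-hand side, the exact cuts and the vanishing tolerance of SD-MM cost only a constant factor more than reading the sample. Near the limit, both the steps and the spacing of the walls are of order $1/\ell$, so each iteration faces a subproblem whose size has bounded moments. At a kink, the inherited cuts keep the candidates on this scale.

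We have not bounded the length of the initial phase or optimized the constants, and we report no computations. In particular, the number of cells can be large when many right-hand sides are deterministic. It remains open whether the constants can be made polynomial for structured recourse, and whether the results extend to random technology matrices and to the nearest-neighbor algorithm of [6].
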